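# Uniform Convergence with New Arms via a Single Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the uniform convergence theorem of London and Joachims for the direct method and doubly robust estimators, when the evaluated policy may play arms that are missing from the log. The existing proof uses symmetrization and a vector contraction inequality, which in turn rests on Khintchine's inequality and an induction over the sample. We replace these steps with one explicit coupling of the log with random signs. Beyond Jensen's inequality, the only result we invoke is McDiarmid's inequality. The proof needs no extra assumptions and lowers the stated constant from $2$ to $\sqrt e$. We also give self-contained proofs of the accompanying bias and domain adaptation bounds.

## 1 Introduction

A recommender's catalog keeps growing after its logs are written. A policy evaluated on those logs may therefore choose actions, or *arms*, for which no feedback exists, and their rewards must be supplied by a predictor. To select a policy this way, one needs an error bound that holds for all candidate policies at once.

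London and Joachims [7] gave such a bound for the *direct method* (DM) and *doubly robust* (DR) estimators. It controls the estimation error by the predictor's *reward regression risk*, the Rademacher complexity of the policy class, and a confidence term. We take this guarantee, their Proposition 2, as the main theorem. Its difficult step is the comparison of a scalar estimator with a complexity measure that has a separate random sign for every arm.

In this work, we make that comparison through an identity. Both estimators are linear in the policy. Using this, we generate the random signs from the log in such a way that averaging over them returns the estimator's fluctuation. The bound then follows because an average of suprema is at least the supremum of the averages.

We also prove the bias identity and the domain adaptation bound of [7], so that all three results announced in its abstract are covered. Our propositions are numbered to match theirs.

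## 2 Preliminaries

We use the model of [7]. A context, $x\in\mathcal X$, and a reward function, $\rho$, with values in $[0,1]$, are drawn from a distribution $\mathbb D$. Write $\mathbb D_x$ for the law of the context and $\bar\rho(x,a)\triangleq\mathbb E[\rho(x,a)\mid x]$ for the mean reward.

A *logging policy*, $\pi_0$, has full support on the old actions, $\mathcal A_0(x)$. It draws $a\sim\pi_0(x)$, independently of $\rho$ given $x$, and produces the record $z=(x,a,p,r)$, where $p=\pi_0(a\mid x)$ and $r=\rho(x,a)$. Let $\mathbb P$ be the law of a record. The log is $S=(z_i)_{i=1}^n\sim\mathbb P^n$.

A *target policy*, $\pi\in\Pi_1$, chooses from a larger set, $\mathcal A_1(x)\supseteq\mathcal A_0(x)$. Its value is
$$R(\pi)\triangleq\mathop{\mathbb E}_{x\sim\mathbb D_x}\mathop{\mathbb E}_{a\sim\pi(x)}[\bar\rho(x,a)].$$
Let $K\triangleq\max_x|\mathcal A_1(x)|$. We number the actions in each context and pad with zeros, so that $\pi(x)$ is a probability vector in $\mathbb R^K$.

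Fix a reward predictor, $h$, with values in $[0,1]$, and set it to zero on padded coordinates. Define the *score vectors*
$$g_j^{\rm DM}(z)\triangleq h(x,j),\qquad g_j^{\rm DR}(z)\triangleq h(x,j)+\frac{\mathbb 1\{j=a\}}{p}\,\big(r-h(x,j)\big).$$
The estimators $\hat R_{\rm DM}$ and $\hat R_{\rm DR}$ are obtained by inserting the corresponding score into
$$\hat R(\pi,S;h)\triangleq\frac1n\sum_{i=1}^n\langle g(z_i),\pi(x_i)\rangle. \tag{1}$$

**Definition 1.** The *Rademacher complexity* of a class, $\mathcal F$, of $\mathbb R^k$-valued functions is
$$\mathfrak R_n(\mathcal F)\triangleq\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\langle\sigma_i,f(z_i)\rangle,$$
where the pairs $(z_i,\sigma_i)$ are i.i.d. with law $\mathbb P\times\mathrm{Unif}\{\pm1\}^k$. Policies have $k=K$ and predictors have $k=1$.

As is implicit in [7], all functions and suprema are taken to be measurable.

We use **McDiarmid's inequality** [10] in the following form. If replacing one record changes $\Phi(S)$ by at most $B/n$, then, with probability at least $1-\delta$,
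$$\Phi(S)\le\mathbb E[\Phi(S)]+B\sqrt{\frac{\ln(1/\delta)}{2n}}. \tag{2}$$

## 3 Estimation Error

For sets of excluded arms, $\mathcal E(x)$, the reward regression risk is
$$\mathcal L_\pi(h,\bar\rho;\mathcal E)\triangleq\mathop{\mathbb E}_{x\sim\mathbb D_x}\mathop{\mathbb E}_{a\sim\pi(x)}\big[\mathbb 1\{a\notin\mathcal E(x)\}\,|h(x,a)-\bar\rho(x,a)|\big].$$
We omit $\mathcal E$ when it is empty. The error of an estimator splits into a bias, which this risk controls, and a random fluctuation. All proofs are in Appendix A.

### 3.1 Computing the Bias

On average, DR corrects the predictor on the old arms. DM makes no correction.

**Proposition 1.** *Let $\mathcal E=\emptyset$ for DM and $\mathcal E=\mathcal A_0$ for DR. For either estimator and any $\pi\in\Pi_1$,*
$$\mathbb E[\hat R(\pi,S;h)]-R(\pi)=\mathop{\mathbb E}_{x\sim\mathbb D_x}\mathop{\mathbb E}_{a\sim\pi(x)}\big[\mathbb 1\{a\notin\mathcal E(x)\}\,(h(x,a)-\bar\rho(x,a))\big].$$
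*In particular, the absolute bias is at most $\mathcal L_\pi(h,\bar\rho;\mathcal E)$.*

### 3.2 Establishing Uniform Convergence

We now state the main theorem.

**Proposition 2.** *Suppose $\tau\triangleq\inf_{x,\,a\in\mathcal A_0(x)}\pi_0(a\mid x)>0$, and fix $n\ge1$ and $\delta\in(0,1)$. Each of the following statements holds with probability at least $1-\delta$.*

1. *For every $\pi\in\Pi_1$,*
$$\big|\hat R_{\rm DM}(\pi,S;h)-R(\pi)\big|\le\mathcal L_\pi(h,\bar\rho)+\sqrt{eK}\,\mathfrak R_n(\Pi_1)+\sqrt{\frac{\ln(2/\delta)}{2n}}.$$

2. *For every $\pi\in\Pi_1$,*
$$\big|\hat R_{\rm DR}(\pi,S;h)-R(\pi)\big|\le\mathcal L_\pi(h,\bar\rho;\mathcal A_0)+\frac{\sqrt{eK}}{\tau}\,\mathfrak R_n(\Pi_1)+\frac{2-\tau}{\tau}\sqrt{\frac{\ln(2/\delta)}{2n}}.$$

The statement in [7] has $2\sqrt K$ in place of $\sqrt{eK}$ and is otherwise the same. It follows from ours because $\sqrt e<2$ and $\mathfrak R_n(\Pi_1)\ge0$.

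The proof tosses a fair coin for each record. On heads, we keep the record and draw a sign vector tilted toward its score. On tails, we draw a fresh record and a sign vector tilted away from that record's score. Unconditionally, the two tilts cancel, which gives exactly the distribution in Definition 1. Conditionally on the log, heads contributes the empirical average and tails subtracts its expectation.

## 4 Bounding the Risk by Domain Adaptation

The risk in Proposition 2 is measured under the target policy. It is related to the log through the following quantity.

**Definition 2** ([8])**.** For a class of predictors, $\mathcal H$, the *discrepancy* between $\pi_0$ and $\pi$ is
$$\operatorname{disc}(\pi_0,\pi)\triangleq\sup_{h,h'\in\mathcal H}\big|\mathcal L_{\pi_0}(h,h')-\mathcal L_\pi(h,h')\big|.$$

**Proposition 3.** *Let $\mathcal H$ be a class of $[0,1]$-valued predictors, and let*
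$$\lambda_{\mathcal H}(\pi_0,\pi)\triangleq\inf_{h\in\mathcal H}\big[\mathcal L_{\pi_0}(h,\bar\rho)+\mathcal L_\pi(h,\bar\rho)\big].$$
*Fix $n\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $h\in\mathcal H$ and $\pi\in\Pi_1$ satisfy*
$$\mathcal L_\pi(h,\bar\rho)\le\frac1n\sum_{i=1}^n|h(x_i,a_i)-r_i|+\lambda_{\mathcal H}(\pi_0,\pi)+\operatorname{disc}(\pi_0,\pi)+2\mathfrak R_n(\mathcal H)+\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

Our saving here is smaller, because the absolute loss is not linear in $h$. The passage from $\pi$ to $\pi_0$ is that of [7]. Where they then cite a supervised learning bound, we give a four-line calculation that performs symmetrization and contraction together.

## 5 Related Work

The only earlier proof of Proposition 2 that we know is that of London and Joachims [7], and we retain its bias decomposition and its use of McDiarmid's inequality. To bound the expected fluctuation, it symmetrizes, estimates Lipschitz constants, and applies the vector contraction inequality of Cortes et al. [3, Lemma 5], found independently by Maurer [9]. That inequality is proved by induction over the records. Each step selects two near-maximizers and applies Khintchine's inequality to their difference. Our proof of Proposition 2 needs no intermediate Rademacher complexity, induction, near-maximizers or moment comparison. The work of Khintchine's inequality is done by the estimate $(1+1/K)^K\le e$.

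The contraction inequality in [3, 9] carries a factor of $\sqrt2$, which the application in [7] omits. The centering step of Appendix A.2 repairs this. The repaired argument gives $\sqrt3$ in place of our $\sqrt e$ if one uses the fourth-moment proof of Khintchine's inequality, and $\sqrt2$ if one uses Szarek's sharp constant [15]. Both versions still need all the steps listed above.

Several of our ingredients are classical. The tilt is the imaginary part of a Riesz product, a device that goes back to Salem and Zygmund [13]; see Blei [2, Section 4.4] for its form on sign vectors. The fresh record plays the role of the usual ghost sample. Writing DR as an inner product with a score is standard in policy learning [16], and the bias calculation follows [4, 7, 12]. The calculation for Proposition 3 adapts the two-point proof of scalar contraction [6, 11].

Comparing random vectors by a coupling and Jensen's inequality is the easy direction of Strassen's theorem [14]. Recently, Bednorz and Martynek [1] proved that such couplings with Rademacher series exist under general moment conditions, by a much deeper argument and with constant $64\sqrt3$. Khribch and Chérief-Abdellatif [5] used convex order to obtain contraction without symmetrization under tail bounds. Our contribution is the explicit coupling that passes from the log to the vector Rademacher complexity in one step.

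## 6 Discussion and Future Work

The coupling uses only that the estimator has the form (1) with bounded scores. It therefore also applies to importance weighting, and to DR with truncated propensities. It would be interesting to find a tilt that responds to the variance of the scores rather than their range.

We have not treated the two auxiliary results of [7] on estimating and optimizing discrepancy. The second of these, their Proposition 5, claims a reweighted form of Proposition 3 uniformly over alternative logging policies, $\pi_0'\in\Pi_0$, and it needs a restriction on $\Pi_0$. To see this, take nonatomic contexts, two uniformly logged arms, zero rewards, and the constant predictors $\mathcal H=\{0,1\}$. The discrepancy and $\lambda_{\mathcal H}$ both vanish. If $\Pi_0$ contains every full-support policy, then almost surely some $\pi_0'$ gives each logged action probability $1/4$. For $h=1$, the claimed bound then reads $1\le\frac12+\mathrm O(n^{-1/2})$. Propositions 1–3 do not depend on that result.

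## A Deferred Proofs

### A.1 Proof of Proposition 1

Given $x$, an old arm $j$ is logged with probability $\pi_0(j\mid x)$, which cancels the denominator in $g_j^{\rm DR}$. A new arm is never logged. Hence, for either estimator and every $j\in\mathcal A_1(x)$,
$$\mathbb E[g_j(z)\mid x]-\bar\rho(x,j)=\mathbb 1\{j\notin\mathcal E(x)\}\,\big(h(x,j)-\bar\rho(x,j)\big).$$
Average over $j\sim\pi(x)$ and $x\sim\mathbb D_x$. ∎

### A.2 Proof of Proposition 2

Let $g$ be either score vector or its negative, and define
$$\Delta_\pi(S)\triangleq\frac1n\sum_{i=1}^n\langle g(z_i),\pi(x_i)\rangle-\mathbb E\langle g(z),\pi(x)\rangle.$$

**Reduction to an expectation.** All coordinates of $g^{\rm DR}(z)$ lie in $[0,1]$, except possibly the logged one. That coordinate equals $r/p-(1/p-1)h(x,a)$, which lies in $[1-1/\tau,\,1/\tau]$. Consequently:

- any two coordinates of the same vector $g(z)$ differ by at most $w\triangleq1/\tau$;
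- all values of $\langle g(z),\pi(x)\rangle$ lie in a fixed interval of length $B\triangleq(2-\tau)/\tau$.

For DM, both statements hold with $w=B=1$. We will show that
$$\mathbb E\sup_{\pi\in\Pi_1}\Delta_\pi(S)\le w\sqrt{eK}\,\mathfrak R_n(\Pi_1). \tag{3}$$
This suffices. Replacing one record changes $\sup_\pi\Delta_\pi(S)$ by at most $B/n$, so we can apply (2) to $g$ and to $-g$, each with failure probability $\delta/2$. Adding the bias bound of Proposition 1 gives the stated inequalities.

**Centering.** Subtract from each coordinate of $g(z)$ the midpoint of its largest and smallest coordinates. Since $\pi(x)$ sums to one, this changes every $\Delta_\pi(S)$ by the same mean-zero random variable, and the left side of (3) is unchanged. Now $|g_j(z)|\le w/2$. Rescaling $g$ and $w$ together, we may assume that $w=2/\sqrt K$. Then $g_j(z)^2\le1/K$, and the right side of (3) is $2\sqrt e\,\mathfrak R_n(\Pi_1)$.

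**The tilt.** For $\sigma\in\{\pm1\}^K$, let
$$\phi(z,\sigma)\triangleq\frac1{\sqrt e}\operatorname{Im}\prod_{j=1}^K\Big(1+\sqrt{-1}\,\sigma_j\,g_j(z)\Big).$$
The product has modulus at most $(1+1/K)^{K/2}\le\sqrt e$, so $|\phi|\le1$. For uniform $\sigma$, its factors are independent with mean one. Thus the product has mean $1$, and $\sigma_j$ times the product has mean $\sqrt{-1}\,g_j(z)$. Taking imaginary parts shows that
$$\mathbb Q_z^\pm(\sigma)\triangleq2^{-K}\big(1\pm\phi(z,\sigma)\big)$$
are probability distributions on $\{\pm1\}^K$, with mean vectors $\pm g(z)/\sqrt e$. Their average is the uniform distribution.

**The coupling.** Independently for each $i$, toss a fair coin.

- On heads, set $\tilde z_i=z_i$ and draw $\sigma_i\sim\mathbb Q^+_{\tilde z_i}$.
- On tails, draw a fresh $\tilde z_i\sim\mathbb P$ and then $\sigma_i\sim\mathbb Q^-_{\tilde z_i}$.

Under either outcome, $\tilde z_i$ has law $\mathbb P$. Averaging over the coin, the pairs $(\tilde z_i,\sigma_i)$ are therefore i.i.d. with law $\mathbb P\times\mathrm{Unif}\{\pm1\}^K$, as in Definition 1.

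Now condition on the log, and write $\tilde x_i$ for the context of $\tilde z_i$. The two outcomes of the coin give
$$\mathbb E\big[\langle\sigma_i,\pi(\tilde x_i)\rangle\,\big|\,S\big]=\frac{\langle g(z_i),\pi(x_i)\rangle}{2\sqrt e}-\frac{\mathbb E\langle g(z),\pi(x)\rangle}{2\sqrt e}.$$
Averaging over $i$, we obtain, for every $\pi\in\Pi_1$,
$$\Delta_\pi(S)=2\sqrt e\;\mathbb E\Big[\frac1n\sum_{i=1}^n\langle\sigma_i,\pi(\tilde x_i)\rangle\,\Big|\,S\Big]\le2\sqrt e\;\mathbb E\Big[\sup_{\pi'\in\Pi_1}\frac1n\sum_{i=1}^n\langle\sigma_i,\pi'(\tilde x_i)\rangle\,\Big|\,S\Big].$$
The right side does not depend on $\pi$, and its expectation is $2\sqrt e\,\mathfrak R_n(\Pi_1)$. This proves (3). ∎

### A.3 Proof of Proposition 3

Write $h(z)\triangleq h(x,a)$, $\ell_h(z)\triangleq|h(z)-r|$ and $\mu_h\triangleq\mathbb E[\ell_h(z)]$. For any $h,h'\in\mathcal H$, the triangle inequality and Definition 2 give
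$$\begin{aligned}
\mathcal L_\pi(h,\bar\rho)&\le\mathcal L_{\pi_0}(h,h')+\operatorname{disc}(\pi_0,\pi)+\mathcal L_\pi(h',\bar\rho)\\
&\le\mathcal L_{\pi_0}(h,\bar\rho)+\operatorname{disc}(\pi_0,\pi)+\mathcal L_{\pi_0}(h',\bar\rho)+\mathcal L_\pi(h',\bar\rho).
\end{aligned}$$
Since $\mathbb E[r\mid x,a]=\bar\rho(x,a)$, Jensen's inequality gives $\mathcal L_{\pi_0}(h,\bar\rho)\le\mu_h$. Taking the infimum over $h'$ yields, for all $h$ and $\pi$,
$$\mathcal L_\pi(h,\bar\rho)\le\mu_h+\operatorname{disc}(\pi_0,\pi)+\lambda_{\mathcal H}(\pi_0,\pi). \tag{4}$$

It remains to bound $\mu_h$. Let $z,z'\sim\mathbb P$ and a uniform sign, $\sigma$, be independent. For any bounded $U:\mathcal H\to\mathbb R$,
$$\begin{aligned}
\mathbb E\sup_h\big[U(h)+\mu_h-\ell_h(z)\big]
&\le\mathbb E\sup_h\big[U(h)+\ell_h(z')-\ell_h(z)\big]\\
&=\tfrac12\,\mathbb E\sup_{h,h'}\big[U(h)+U(h')+(\ell_h-\ell_{h'})(z')+(\ell_{h'}-\ell_h)(z)\big]\\
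&\le\tfrac12\,\mathbb E\sup_{h,h'}\big[U(h)+U(h')+2|h(z)-h'(z)|\big]\\
&=\mathbb E\sup_h\big[U(h)+2\sigma h(z)\big].
\end{aligned}$$
The first line is Jensen's inequality. The second averages the preceding expression with its copy in which $z$ and $z'$ are exchanged. For the third, we use $|\ell_h-\ell_{h'}|\le|h-h'|$: the bracket in the second line is at most the average of the bracket in the third line at $z$ and at $z'$, and these two records have the same law. In the fourth, symmetry in $h$ and $h'$ lets us remove the absolute value, and the supremum then separates into the cases $\sigma=\pm1$.

Apply this inequality to each record in turn, conditioning on the other summands and taking their sum as $U$. After dividing by $n$, we have
$$\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\big(\mu_h-\ell_h(z_i)\big)\le2\mathfrak R_n(\mathcal H).$$
Replacing one record changes this supremum by at most $1/n$. Apply (2) with $B=1$ and substitute the resulting bound on $\mu_h$ into (4). ∎
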